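# SINGLE-EXPONENTIAL ALGORITHMS FOR MULTI-DIMENSIONAL KNAPSACK PROBLEMS WITH RELAXED CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider knapsack problems with $d$ constraints, with or without multiple-choice conditions and bounds on the variables, in which every capacity may be exceeded by a factor $1+\varepsilon$. We give a deterministic algorithm whose solution is worth at least the optimum for the original capacities. Its running time is $2^{O(d)}\varepsilon^{-2d}$ times a fixed polynomial in the input length. It rests on a dynamic program in which the number of states per constraint does not grow with the number of stages. The method also gives a randomized $2^{o(d)}$-time algorithm, up to polynomial factors, when the permitted excess factor tends to infinity. For fixed $d$ and $\varepsilon$, it finds paths under $d$ relaxed budgets in directed graphs in nearly linear time.

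## 1. Introduction

The three knapsack problems studied by Chandra, Hirschberg and Wong [6] are special cases of the following one.

Given non-negative rationals $c_i,a_{ij},b_j$, bounds $u_i\in\{1,2,\dots,\infty\}$, and a partition of the items $1,\dots,n$ into classes, find integers $0\le x_i\le u_i$, with at most one non-zero $x_i$ in each class, which

$$\text{maximize }\sum_{i=1}^n c_ix_i\quad\text{subject to}\quad\sum_{i=1}^n a_{ij}x_i\le b_j,\qquad j=1,\dots,d.\tag{1}$$

We write $N$ for the input length and $C_0$ for the optimum, and assume $C_0\ne0,\infty$.

For the integer multi-dimensional problem, [6] gives an approximation scheme with running time $O(n^{\lceil d/\varepsilon\rceil})$. Its closing note leaves open whether the dynamic programming method of Ibarra and Kim [11] can improve this scheme. If the capacities are rigid, there are obstacles already for $d=2$. There is no fully polynomial scheme unless P = NP [15], and the binary problem has no scheme with time $f(\varepsilon)N^{O(1)}$ unless FPT = W[1] [14].

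It is therefore customary to relax the capacities. We say that a vector $x$ obeying the bounds and the class conditions has *excess* $\alpha$ if $\sum_i a_{ij}x_i\le\alpha b_j$ for all $j$.

With excess $1+\varepsilon$ the method of [11] applies, but its rounding errors accumulate. In the binary case it needs about $(n/\varepsilon)^d$ states. Bringmann, Kulik and Węgrzycki [4] recently obtained time $n(\log n/\varepsilon)^{O(d)}$ for the binary problem, with value $(1-\varepsilon)C_0$ and one constraint kept exact. Brinkop, Chen, Chen, Jansen and Zhang [5] obtained time $2^{(d/\varepsilon)^{O(d)}}N^{O(1)}$ from a theorem on general integer programs. None of these bounds has the form $c(\varepsilon)^dN^{O(1)}$. Yet that is the cost of the exact dynamic program when the coefficients are integers and the capacities are about $1/\varepsilon$.

We show that a bound of this form holds for arbitrary coefficients. Our results, for $0<\varepsilon\le1$, are these.

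(a) A solution of (1) with value at least $C_0$ and excess $1+\varepsilon$ can be found deterministically in time $2^{O(d)}\varepsilon^{-2d}N^{O(1)}$ (Theorem 3.1). For fixed $\varepsilon$ this is polynomial up to $d=O(\log N)$. An exponent $\gamma d$ in place of $2d$ would solve subset sum with target $T$ in time $T^\gamma$, up to polynomial factors (Proposition 3.3).

(b) For every integer $\beta\ge4$, a randomized algorithm finds value at least $C_0$ with excess $4\beta+16$ in time $2^{O(d\beta^{-\beta/2})}N^{O(1)}$ (Theorem 4.2). This connects (a) with the excess $O(\log d/\log\log d)$ that randomized rounding [18] gives in polynomial time.

(c) Suppose a directed graph with $n$ vertices and $m$ arcs has a path between two given vertices that meets $d$ budgets on non-negative arc weights. Then a path exceeding the budgets by a factor at most $1+\varepsilon$ can be found in $2^{O(d)}\varepsilon^{-2d}(m+n\log n)$ operations (Theorem 5.1). The standard scheme takes $O(m(n/\varepsilon)^{d-1})$ [19].

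Our dynamic program stores, for each point of a grid, a partial solution chosen by its squared distance from that point. The squares of the errors then add up, rather than the errors themselves. This controls the average constraint. To control every constraint, we move a coordinate to a finer grid whenever its error becomes large, and we prove that $O(d)$ such moves suffice in all.

Several ingredients have precedents.

- For subset sum, Kellerer, Mansini, Pferschy and Speranza [13] use tables whose size is independent of $n$.
- Unbiased rounding of increments occurs in Morris's counter [16], in Dyer's counting algorithm [8], and in the path algorithms of Chen, Song and Sahni [7]. Here it occurs only in the analysis, in the manner of the method of conditional expectations [17].
- Special treatment of the few endangered constraints is familiar from Beck [3].
- Section 4 uses an exponential potential under a random ordering, as in [1, 10].

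We begin with paths in acyclic graphs, since the other results build on this case. An *operation* is a rational arithmetic operation, a rounding, a comparison or a table access. We may assume that $1/\varepsilon$ is an integer. All numbers then have length polynomial in the input length and $\log(1/\varepsilon)$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and we have not optimized them.

## 2. The acyclic multi-dimensional path problem

The input is an acyclic directed graph with $m$ arcs and a source $s$ from which every vertex is reachable. No path has more than $h$ arcs, where $h\ge1$. Each arc $e$ has a *load* $a(e)\in\mathbb Q^d$ and a *profit* $c(e)\in\mathbb Q$. The load $a(P)$ and the profit $c(P)$ of a path are the sums over its arcs. All paths start at $s$. A path $P$ is *light* if

$$\sum_{e\in P}|a_j(e)|\le1,\qquad j=1,\dots,d.$$

We want a short list of paths at each vertex, such that every light path is matched by a listed path with nearly the same load and no smaller profit.

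To see the idea, ignore profits and fix a grid of mesh $g$. At each vertex, and for each grid point $r$, keep the path whose load is nearest to $r$ among the extensions of the paths kept earlier. Suppose that a prefix of a light path has load $y$, and that the path kept for $r$ has load $x$. Let the next arc have load $a$, and add to $r$ an unbiased random rounding of $a$ to the grid. The expectation of

$$\|x-r\|_2^2+\|r-y\|_2^2$$

grows by at most $2g\|a\|_1$. Replacing the extended path by one nearer to the new grid point can only decrease this quantity. At the end, therefore, some kept path has $\|x-y\|_2^2\le4gd$, however many arcs there are.

With $g$ about $\varepsilon^2$, the average coordinate has error about $\varepsilon$. A single coordinate, however, is only guaranteed error about $\varepsilon\sqrt d$. We remove the factor $\sqrt d$ by letting the mesh vary.

For $\ell=0,1,2,\dots$ put

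$$\tau_\ell=\frac{\varepsilon}{5\cdot2^\ell},\qquad g_\ell=\max\Big\{\tau_\ell^2,\ \frac{\tau_\ell}{\lceil\sqrt h\,\rceil}\Big\}.$$

Then $4^{-\ell}g_0\le g_\ell\le\tau_\ell$. In this section $\langle z\rangle$ means $|z|$. In Sections 4 and 5 it will mean $\max\{z,0\}$. The next definitions and Lemma 2.1 apply to both meanings. They also apply to $h=\infty$, in which case $g_\ell=\tau_\ell^2$ and $1/h=0$.

A *counter* is a pair $(\ell,r)$, where the *level* $\ell$ is a non-negative integer and $r$ is an integer multiple of $g_\ell$. A number $x$ *fits* the counter if $\langle x-r\rangle\le\tau_\ell$. Its *penalty* is $\langle x-r\rangle^2/\tau_\ell^2$. When $x$ changes to $x+a$, the counter has three *moves*:

$$\big(\ell,\ r+g_\ell\lfloor a/g_\ell\rfloor\big),\qquad\big(\ell,\ r+g_\ell\lceil a/g_\ell\rceil\big),\qquad(\ell+1,\ r^+).$$

Here $r^+$ is the multiple of $g_{\ell+1}$ nearest to $x+a$, with ties broken downward.

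The following notion is used only in the analysis. A counter *links* $x$ to $y$ with *drift* $w$ if

$$\langle x-r\rangle\le\tau_\ell,\qquad|w|\le\tau_\ell,\qquad\langle r-y-w\rangle\le\varepsilon-5\tau_\ell.\tag{2}$$

Since $\langle\cdot\rangle$ is subadditive and $\langle z\rangle\le|z|$, this implies

$$\langle x-y\rangle\le\varepsilon-3\tau_\ell,\qquad\langle r-y\rangle\le\varepsilon.\tag{3}$$

The *potential* of the link is

$$\varphi=\frac\ell2+\frac{\langle x-r\rangle^2+w^2}{\tau_\ell^2}.$$

Only the first condition in (2) involves $x$. Thus a link survives when $x$ is replaced by any other number that fits the counter, and its potential changes by the change in penalty.

**Lemma 2.1.** *Suppose a counter links $x$ to $y$ with potential $\varphi$. For every $a$, one of its three moves links $x+a$ to $y+a$ with potential at most $\varphi+2|a|+1/(2h)$.*

**Proof.** Write $g=g_\ell$ and $\tau=\tau_\ell$. Choose at random between the first two moves, so that the new value of $r$ is $r+a+\xi$ with $E\xi=0$. If $f=a-g\lfloor a/g\rfloor$, then

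$$E\xi^2=f(g-f)\le\min\{g|a|,\ g^2/4\}.$$

If $g=\tau^2$, this gives $E\xi^2/\tau^2\le|a|$. Otherwise $g\le\tau/\sqrt h$, and it gives $E\xi^2/\tau^2\le1/(4h)$.

For every $z$ we have $E\langle z-\xi\rangle^2\le\langle z\rangle^2+E\xi^2$. For the absolute value this is an identity. For the positive part it follows from $\langle z-\xi\rangle\le|\langle z\rangle-\xi|$. Also $E(w+\xi)^2=w^2+E\xi^2$. Hence some outcome $\xi$ satisfies

$$\frac\ell2+\frac{\langle x-r-\xi\rangle^2+(w+\xi)^2}{\tau^2}\le\varphi+2|a|+\frac1{2h}.\tag{4}$$

Suppose first that $\langle x-r-\xi\rangle\le\tau$ and $|w+\xi|\le\tau$. Take the corresponding move, with drift $w+\xi$. The quantity $r-y-w$ is unchanged, so (2) holds, and (4) is the required bound.

In the remaining case the left side of (4) exceeds $\ell/2+1$. Take the third move, with drift $0$. We have $|x+a-r^+|\le\tau_{\ell+1}/2$, and by (3),

$$\langle r^+-y-a\rangle\le\tfrac12\tau_{\ell+1}+\varepsilon-3\tau_\ell\le\varepsilon-5\tau_{\ell+1}.$$

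So (2) holds at level $\ell+1$. The new potential is at most $(\ell+1)/2+1/4$, which is less than the left side of (4). □

A *label* is a $d$-tuple of counters $(\ell_j,r_j)$ with

$$\sum_{j=1}^d\ell_j\le7d,\qquad|r_j|\le2\quad(j=1,\dots,d).$$

Let $\Lambda$ be the number of labels.

**Lemma 2.2.** *We have $\Lambda\le2^{O(d)}(K/\varepsilon)^d$, where $K=\min\{1/\varepsilon,\sqrt h\}$.*

**Proof.** There are $\binom{8d}{d}\le2^{8d}$ vectors of levels. For each of them, the number of choices of $r_1,\dots,r_d$ is at most

$$\prod_j\frac5{g_{\ell_j}}\le\Big(\frac{5\cdot4^7}{g_0}\Big)^d.$$

Finally, $1/g_0\le25K/\varepsilon$. □

A path $P$ *fits* a label $q$ if $a_j(P)$ fits the $j$th counter for every $j$. The sum of the $d$ penalties is denoted by $\pi(P,q)$, and it lies in $[0,d]$. Let $P$ be extended by an arc $e$. A *successor* of $q$ is a label that is obtained by making one move in each coordinate and that $Pe$ fits. There are at most $3^d$ successors.

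**Algorithm AP$_\varepsilon$.** Each vertex has a cell for every pair $(q,k)$, where $q$ is a label and $k\in\{0,\dots,h\}$. A path $P$ *offered* under $q$ goes to the cell $(q,\lfloor h\pi(P,q)/d\rfloor)$ of its last vertex. Each cell keeps a most profitable path offered to it.

Offer the empty path under the label whose counters are all $(0,0)$. Then visit the vertices in topological order. At a vertex $v$, take each path $P$ kept there, with its label $q$, and each arc $e$ leaving $v$. Offer $Pe$ under every successor of $q$.

The *profit-free version* has only one cell for each vertex and label. That cell keeps a path of least penalty.

**Theorem 2.3.** (i) *Algorithm AP$_\varepsilon$ takes $2^{O(d)}(K/\varepsilon)^d\,mh$ operations, where $K=\min\{1/\varepsilon,\sqrt h\}$. The profit-free version takes $2^{O(d)}(K/\varepsilon)^d\,m$.*

(ii) *For every light path $P^*$, Algorithm AP$_\varepsilon$ keeps a path $P$ with the same last vertex such that*

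$$\|a(P)-a(P^*)\|_\infty\le\varepsilon,\qquad c(P)\ge c(P^*).$$

*The profit-free version guarantees the first inequality.*

**Proof.** (i) Represent a kept path by its load, its profit, its last arc and a pointer to the preceding cell. Each arc is used with at most $(h+1)\Lambda$ cells, or $\Lambda$ cells in the profit-free version. Each use takes $3^dd^{O(1)}$ operations. Now apply Lemma 2.2.

(ii) Let $P^*=e_1\cdots e_t$, and let $P_i^*$ be its prefix of length $i$. We prove by induction on $i$ that the end of $P_i^*$ keeps a path $P_i$, under a label $q_i$, with three properties:

- $c(P_i)\ge c(P_i^*)$;
- for each $j$, the $j$th counter of $q_i$ links $a_j(P_i)$ to $a_j(P_i^*)$;
- the sum $\Phi_i$ of the potentials of these links satisfies

$$\Phi_i\le\sum_{k=1}^i\Big(2\|a(e_k)\|_1+\frac{3d}{2h}\Big).\tag{5}$$

As $P^*$ is light and $t\le h$, the right side of (5) is at most $7d/2$.

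For $i=0$, take the empty path and zero drifts. Now suppose the claim holds for some $i<t$. Apply Lemma 2.1 in every coordinate with the load of $e_{i+1}$. We obtain counters $(\ell_j,r_j)$ that link the load of $P_ie_{i+1}$ to that of $P_{i+1}^*$. Their total potential is at most

$$\Phi_i+2\|a(e_{i+1})\|_1+\frac d{2h}\le\frac{7d}2.$$

It follows that $\sum_j\ell_j\le7d$. By (3), also $|r_j|\le1+\varepsilon\le2$. The counters therefore form a label $q_{i+1}$, which is a successor of $q_i$. So the algorithm offers $P_ie_{i+1}$ under $q_{i+1}$.

Let $P_{i+1}$ be the path finally kept in the cell that receives this offer. Its profit is at least $c(P_ie_{i+1})\ge c(P_{i+1}^*)$. It fits $q_{i+1}$, so all the links survive. Its penalty exceeds that of $P_ie_{i+1}$ by at most $d/h$. This proves (5) for $i+1$.

In the profit-free version the replacement does not increase the penalty. The same induction then applies without the first property.

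In both versions, (3) with $i=t$ gives the bound on the loads. □

**Remark.** Lists of size $(2\varepsilon)^{-d}$ can be necessary. Take $d$ stages in series, and let stage $j$ offer every multiple of $2\varepsilon$ in $[0,1]$ as a load in coordinate $j$. All paths are light, and each is matched only by itself.

## 3. The multi-dimensional multiple-choice knapsack problem

We return to problem (1) and first normalize it.

1. Delete each item of which no copy fits, and each item whose profit and coefficients are all zero.
2. Delete the constraints with $b_j=0$, which are now vacuous, and scale the others so that $b_j=1$.
3. Replace $u_i$ by the largest feasible value of $x_i$. This is finite because $C_0$ is finite.

Put

$$k_i=\lceil\log_2(u_i+1)\rceil,\qquad\nu=\sum_ik_i.$$

Thus $\nu\le n$ in the binary case, and $\nu=O(N^2)$ in general.

Split the $u_i$ copies of item $i$ into $k_i$ bundles: one of size $2^t$ for each $0\le t\le k_i-2$, and one of size $u_i-2^{k_i-1}+1$. The subset sums of these sizes are exactly $0,\dots,u_i$.

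Represent the item by a chain of $k_i$ pairs of parallel arcs. One arc of a pair carries the load and profit of a bundle, and the other carries zero. Join the chains of each class in parallel, and join the classes in series. The resulting graph $G$ has $2\nu$ arcs, and its paths have at most $\nu$ arcs. Its source-to-sink paths represent exactly the vectors $x$ that obey the bounds and the class conditions. Such a path is light if and only if $x$ is feasible.

**Algorithm MK$_\varepsilon$.** Apply AP$_\varepsilon$ to $G$ with $h=\nu$. Among the paths kept at the sink whose loads are at most $1+\varepsilon$ in every coordinate, return a most profitable one.

**Algorithm MK$'_\varepsilon$.** Let $p=\max_ic_iu_i$. For each $T=2^tp$ with $0\le t\le\lceil\log_2n\rceil$, give each arc the additional load coordinate $c(e)/T$, and apply the profit-free version of AP$_{\varepsilon/2}$. From all paths obtained at the sink, select one as in MK$_\varepsilon$, testing only the original $d$ coordinates.

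**Theorem 3.1.** (i) *Algorithm MK$_\varepsilon$ takes $2^{O(d)}(K/\varepsilon)^d\nu^2$ operations, where $K=\min\{1/\varepsilon,\sqrt\nu\}$. Algorithm MK$'_\varepsilon$ takes $2^{O(d)}\varepsilon^{-2d-2}\,\nu\log(2n)$ operations.*

(ii) *Both return solutions with excess $1+\varepsilon$. The value is at least $C_0$ for MK$_\varepsilon$, and at least $(1-\varepsilon)C_0$ for MK$'_\varepsilon$.*

**Proof.** (i) This is Theorem 2.3(i), in dimensions $d$ and $d+1$ respectively.

(ii) For MK$_\varepsilon$, apply Theorem 2.3(ii) to a path representing an optimal solution.

For MK$'_\varepsilon$, note that $p\le C_0\le np$. So one of the values tried satisfies $C_0\le T\le2C_0$. For this $T$ the optimal path is light in all $d+1$ coordinates. Some kept path then has loads at most $1+\varepsilon/2$ and profit at least $C_0-\varepsilon T/2\ge(1-\varepsilon)C_0$. □

For $\varepsilon$ below a threshold $2^{-N^{O(1)}}$, excess $1+\varepsilon$ implies feasibility. We may therefore assume $\log(1/\varepsilon)\le N^{O(1)}$, and the bound in (a) also holds for bit operations.

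**Remark.** One constraint can be kept exact, as in [4]. Use $c(e)/T$ as the $d$th load and $-a_d(e)$ as the profit, and run AP$_{\varepsilon/2}$ for each $T$ above. Some kept path has value at least $(1-\varepsilon)C_0$, satisfies constraint $d$, and has excess $1+\varepsilon$ in the other constraints.

When the objective is the largest load, no relaxation is needed. Consider scheduling $n$ jobs on $d$ unrelated machines so as to minimize the makespan. Jansen and Porkolab [12] gave a scheme for this problem with time $n(d/\varepsilon)^{O(d)}$.

**Corollary 3.2.** *A schedule whose makespan is at most $1+\varepsilon$ times the minimum can be found in $2^{O(d)}\varepsilon^{-2d}\,n$ operations.*

**Proof.** Let $p_{ij}$ be the time of job $i$ on machine $j$. Put $S=\sum_i\min_jp_{ij}$; we may assume $S>0$. The minimum makespan $M$ lies in $[S/d,S]$. Hence one of the values $T=2^{-t}S$, $0\le t\le\lceil\log_2d\rceil$, lies in $[M,2M]$.

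For each such $T$, form $n$ stages of $d$ parallel arcs. Arc $j$ of stage $i$ has load $p_{ij}/T$ in coordinate $j$ and zero elsewhere. Apply the profit-free version of AP$_{\varepsilon/2}$. The best schedule found has makespan at most $M+(\varepsilon/2)\cdot2M$. □

The next statement indicates how much room remains in the exponent of $1/\varepsilon$.

**Proposition 3.3.** *Fix $d$ and $\gamma>0$. Suppose that for the binary $d$-dimensional knapsack problem, value at least $C_0$ with excess $1+\varepsilon$ can be found in time $\varepsilon^{-\gamma d}N^{O(1)}$. Then subset sum with $n$ positive integers and target $T\ge2$ can be solved in time $T^\gamma(n\log T)^{O(1)}$. The constants here may depend on $d$ and $\gamma$.*

**Proof.** Discard the numbers exceeding $T$. Write each remaining number with $d$ digits in base $Q=\lceil(T+1)^{1/d}\rceil$. Regard it as an item whose coefficients are its digits and whose profit is their sum.

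A subset has sum $T$ exactly when its vector $b$ of digit sums satisfies $\sum_jb_jQ^{j-1}=T$. Here $0\le b_j<nQ$, and $b_1,\dots,b_{j-1}$ determine $b_j$ modulo $Q$. So there are at most $n^d$ possible vectors $b$.

Use each of them as the capacity vector, with $\varepsilon=1/(nQ)$. By integrality the returned solution is feasible, and hence optimal. Its value is $\sum_jb_j$ exactly when some subset has digit sums $b$. Since $Q^d=O(T)$, the time bound follows. □

## 4. The knapsack problem with large excess

We now seek value at least $C_0$ in problem (1) with excess $O(\beta)$, where $\beta\ge4$ is an integer. Most coordinates will need no counter at all. We may assume $\beta\le6+\lceil\log_2d\rceil$, because the time bound below is already polynomial at that value. Then $3^\beta=O(d^2)$.

Normalize the problem as in Section 3. An *option* of a class is either the empty choice or $\min\{2^t,u_i\}$ copies of one of its items $i$, for some $t\ge0$. The number of options is polynomial in $N$. Rounding an optimal solution up to options does not lower its value and at most doubles its load.

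Now halve all loads. Every option then has load in $[0,1]^d$. Moreover, each class has a *target* option such that the targets have total profit at least $C_0$ and total load at most $1$ in each coordinate. Let $k$ be the number of classes. By adding an empty class we may assume that $k$ is even.

For $x\ge0$ define

$$\psi(x)=\beta^{\lfloor x\rfloor-\beta}\big(1+(\beta-1)(x-\lfloor x\rfloor)\big).$$

This is the piecewise linear interpolation of $\beta^{x-\beta}$ between the integers.

**Lemma 4.1.** *If $x\ge0$ and $0\le a\le1$, then $\psi(x+a)\le(1+\beta a)\psi(x)$.*

**Proof.** Put $f=x-\lfloor x\rfloor$, $A=1+(\beta-1)f$ and $B=1+(\beta-1)a$. Both $A$ and $B$ lie in $[1,\beta]$. It suffices to show that $\psi(x+a)/\beta^{\lfloor x\rfloor-\beta}\le AB$.

If $f+a<1$, the left side is $A+B-1=AB-(A-1)(B-1)$. Otherwise it is $\beta(A+B-\beta)=AB-(\beta-A)(\beta-B)$. □

We use the counters of Section 2 with $\varepsilon=1$, $h=\infty$ and $\langle z\rangle=\max\{z,0\}$. Thus $g_\ell=4^{-\ell}/25$. Put

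$$\Delta=16d(3/\beta)^\beta,\qquad\eta=d\beta^{-\beta}/k.$$

In a *sparse label*, each coordinate is either *asleep* or has a counter $(\ell,r)$ with $0\le r\le\beta+3$. The sum of $\ell+1$ over the counters must be at most $2\Delta$.

A load $x$ fits a sleeping coordinate if $x\le\beta$, and its penalty is $\psi(x)$. A sleeping coordinate has just one move when its load becomes $x+a$. If $x+a\le\beta$, it stays asleep. Otherwise it receives the counter $(0,r)$, where $r$ is the multiple of $g_0$ nearest to $x+a$. The total penalty $\pi$ and the successors are defined as before.

**Algorithm LE$_\beta$.** Order the classes uniformly at random and cut the order into two halves. Treat each half separately, as a series of stages whose arcs are the options.

Proceed as in AP$_\varepsilon$, using sparse labels and starting with every coordinate asleep. Reject offers with $\pi>\Delta$. Put any other offer under $q$ in the cell $(q,\lfloor\pi/\eta\rfloor)$, which keeps a most profitable one. Ties are broken by a fixed rule.

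Return the union of a most profitable solution from the last stage of each half.

**Theorem 4.2.** (i) *Algorithm LE$_\beta$ takes time $2^{O(d\beta^{-\beta/2})}N^{O(1)}$.*

(ii) *Its solution has excess $4\beta+16$. With probability at least $4/5$, its value is at least $C_0$.*

**Proof.** (i) Give a sleeping coordinate weight $0$ and a counter weight $\ell+1$. For $0<z\le1/2$, the number of weight vectors with sum at most $2\Delta$ is at most

$$z^{-2\Delta}(1-z)^{-d}\le z^{-2\Delta}e^{2zd}.$$

A counter of level $\ell$ has at most $25\cdot4^\ell(\beta+3)+1\le(50\beta)^{\ell+1}$ possible values of $r$. Taking $z=\beta^{-\beta}$, we find that the logarithm of the number of sparse labels is

$$O(\Delta\beta\log\beta)=O(d\beta^{-\beta/2}).$$

A label has at most $3^{2\Delta}$ successors for each extension. It has at most $16\cdot3^\beta k+1=N^{O(1)}$ cells at each stage. This proves (i).

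(ii) The last stage is never empty, since the empty option allows a solution to retain its label and penalty. A load that fits a sparse label is at most $\beta+4$. There are two halves and the loads were halved, so the solution has excess $4(\beta+4)$.

Fix one half. We follow its target options as in the proof of Theorem 2.3, maintaining a kept solution whose profit is at least that of the targets seen so far.

A sleeping coordinate $j$ with load $x_j$ has potential $\varphi_j=\psi(x_j)$. A coordinate with a counter carries a link from $x_j$ to a number $y_j$. Its potential $\varphi_j$ is $1/2$ plus the potential of this link. When the counter $(0,r)$ is created, we put $y_j=r$ and take drift $0$, which satisfies (2). Afterwards $y_j$ grows by the loads of the targets.

At creation $r\le\beta+1$, so $y_j\le\beta+2$ throughout. By (3), the counter always has $r\le\beta+3$. No move makes $r$ negative.

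Let the next target have load $a$. We claim that each coordinate has a move after which its potential is at most $(1+\beta a_j)\varphi_j$.

- If the coordinate stays asleep, this is Lemma 4.1.
- If it receives a counter, its new potential is at most $3/4$. This is less than $\psi(x_j+a_j)$, so Lemma 4.1 again applies.
- If it already has a counter, Lemma 2.1 bounds the increase by $2a_j$. This is at most $\beta a_j\varphi_j$, since $\varphi_j\ge1/2$ and $\beta\ge4$.

Make these moves. If the resulting total potential exceeds $\Delta$, declare *failure* and hold the total at that value from then on. Otherwise the counters have total weight at most $2\Delta$ and the penalty is at most $\Delta$, so the offer is made and reaches a cell. Continue with the solution finally kept in that cell. This replacement does not lower the profit, and it adds at most $\eta$ to the potential.

Let $\Phi_i$ be the total potential after $i<k/2$ stages. The first $i$ classes of the half determine everything constructed so far. Given these classes, the next one is uniform among the remaining $k-i>k/2$. Their targets have total load at most $1$ in each coordinate, so the conditional expectation of $a_j$ is at most $2/k$. Therefore

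$$E\Phi_{i+1}\le(1+2\beta/k)\,E\Phi_i+\eta.$$

Since $\Phi_0=d\beta^{-\beta}$, it follows that

$$E\Phi_{k/2}\le e^\beta(\Phi_0+k\eta/2)=\tfrac32\,d\,(e/\beta)^\beta<\Delta/10.$$

By Markov's inequality, failure has probability at most $1/10$. With probability at least $4/5$ neither half fails, and then the value is at least $C_0$. □

**Remark.** Put $\rho=16+d/\log N$, and take the least integer $\beta\ge4$ with $\beta^{\beta/2}\ge\rho$. The algorithm then runs in polynomial time and has excess $O(\log\rho/\log\log\rho)$.

## 5. The multi-constrained path problem

The input is now a directed graph, possibly with cycles, having $n$ vertices, $m$ arcs and a source $s$. The loads $a(e)\in\mathbb Q^d$ are non-negative, and there is a budget for each coordinate. A zero budget is enforced by deleting arcs, and the other budgets are scaled to $1$. The paths that meet the budgets are then the light paths.

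We use the labels of Section 2 with $h=n$ and $\langle z\rangle=\max\{z,0\}$, and we allow the cells to hold walks. Order the labels lexicographically by $(\ell_1,r_1,\dots,\ell_d,r_d)$. Every move either raises $\ell$, or preserves $\ell$ and does not lower $r$. So a successor of a label never precedes it.

**Algorithm DP$_\varepsilon$.** Use one cell for each vertex and label. An occupied cell accepts an offer only if the penalty is strictly smaller. Offer the empty walk under the zero label, and process the labels in increasing order.

To process $q$, first mark all vertices unsettled. While some unsettled vertex holds a walk under $q$, choose one whose walk $P$ has least penalty, and settle it. For each arc $e$ leaving that vertex, offer $Pe$ under every successor of $q$.

**Theorem 5.1.** (i) *Algorithm DP$_\varepsilon$ takes $2^{O(d)}\varepsilon^{-2d}(m+n\log n)$ operations.*

(ii) *For every light simple path $P^*$ from $s$, it keeps a walk $P$ with the same last vertex such that $a_j(P)\le a_j(P^*)+\varepsilon$ for all $j$. Deleting cycles from $P$ gives a path with the same guarantee.*

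**Proof.** (i) With a Fibonacci heap [9], one label takes $O(3^dd^{O(1)}m+n\log n)$ operations. Apply Lemma 2.2.

(ii) The loads are non-negative and $\langle\cdot\rangle$ is non-decreasing, so $\pi(Pe,q)\ge\pi(P,q)$. Under a fixed label, the vertices are therefore settled in non-decreasing order of penalty, and a settled cell accepts no further offer. Later labels make no offers to earlier ones. Consequently every walk in the final table has been extended along every outgoing arc and offered under every successor.

The induction in Theorem 2.3(ii) now applies in its profit-free form, since Lemma 2.1 holds for the present meaning of $\langle\cdot\rangle$. Only the bound $|r_j|\le2$ needs a new justification. The upper bound follows from (3), and no move makes $r_j$ negative. At the end of the induction, (3) gives $a_j(P)-a_j(P^*)\le\varepsilon$. Deleting cycles cannot increase any load. □

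**Remark.** Consider the restricted shortest path problem, with one delay budget and integer arc costs in $[1,W]$. Try each power of two up to $2nW$ as the cost budget, with accuracy $\varepsilon/2$. This approximates both cost and delay within $1+\varepsilon$ in $O(\varepsilon^{-4}(m+n\log n)\log(2nW))$ operations. For comparison, Ashvinkumar, Bernstein and Karczmarz [2] obtained randomized times $\tilde O(n^2)$ and $\tilde O(mn^{3/5})$ for this problem, with $\varepsilon$ fixed and the weights quasi-polynomially bounded.

## Concluding note

When $\varepsilon\le1/\sqrt\nu$, the bound for MK$_\varepsilon$ depends on $\varepsilon$ as $\varepsilon^{-d}$, the threshold suggested by Proposition 3.3. It then carries a factor $\nu^{d/2}$, however. We do not know whether time $2^{O(d)}\varepsilon^{-d}N^{O(1)}$ is attainable for all $d$ and $\varepsilon$.
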